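# The Optimal Number of Projections for the Energy Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariate energy statistic can be approximated by a weighted sum of univariate statistics along $n$ pre-specified directions. Yu and Huo (2019) chose these directions to minimize the worst-case error of a single distance. We study the worst-case relative error $\epsilon$ of the statistic itself, over all data sets of $m$ points in $\mathbb R^p$. For $p=2$, the optimal number of directions has exact order $m/\epsilon$, which equally spaced directions attain. For $p\ge3$ and $\epsilon\ge m^{-1/2}$, every design needs at least $c\,mp/\epsilon^2$ directions, and random directions attain this order up to logarithmic factors. In this range, optimizing the directions can therefore gain more than logarithmic factors only in the plane. All constants are absolute, and the data need not be bounded or separated.

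## 1 Introduction

Many nonparametric tests are built from pairwise distances. A basic example is the energy statistic of Székely and Rizzo (2004). For samples $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ in $\mathbb R^p$, it is

$$
\frac{2}{n_1n_2}\sum_{j,l}\|X_j-Y_l\|-\frac1{n_1^2}\sum_{j,l}\|X_j-X_l\|-\frac1{n_2^2}\sum_{j,l}\|Y_j-Y_l\|. \tag{1}
$$

With $m=n_1+n_2$, this formula involves order $m^2$ distances. For $p=1$, sorting reduces the cost to $O(m\log m)$. One can take advantage of this in higher dimensions through the substitution

$$
\|v\|\approx\sum_{i=1}^n w_i|u_i^Tv|, \tag{2}
$$

where the $u_i$ are unit vectors. Huang and Huo (2017) draw the $u_i$ at random. Yu and Huo (2019) compute them in advance, so as to minimize the largest relative error in (2). They identify equally spaced directions as optimal in the plane, and report numerical gains over Monte Carlo in higher dimensions.

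The three terms of (1) may cancel almost completely, so the statistic can be arbitrarily small compared with the distances in it. An accurate approximation (2) therefore does not directly give an accurate statistic. We ask the following question: *how many pre-specified directions preserve the energy statistic of every data set of size $m$ within a factor $1\pm\epsilon$?*

For $m\ge4$ and $\epsilon\le1/2$, the answer has two parts.

- **R1.** For $p=2$, the number has exact order $m/\epsilon$. The directions of Yu and Huo attain it.
- **R2.** For $p\ge3$ and $\epsilon\ge m^{-1/2}$, the number lies between $c\,mp/\epsilon^2$ and $C(mp/\epsilon^2)\log^{11/2}(mp/\epsilon)$. Monte Carlo directions attain the upper bound.

**Remark:** *The upper bounds allow arbitrary weights on the observations. One set of directions thus serves all permutations and bootstrap reweightings, and also data that depend on the directions.*

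The case $m=2$ is the classical problem of approximating a ball by a zonotope (Bourgain et al., 1989; Siegel, 2023). For more points we know of no earlier uniform relative bound. Analyses of sliced kernel sums, such as Hertrich et al. (2025), bound additive errors. Three other lines of work are close to ours.

- Rényi (1952) and Heppes (1956) showed that finitely many projections determine a point set of given size. Dym et al. (2025) prove injectivity with order $mp$ directions. Their stability bound, which is relative to the Wasserstein distance, uses about $m^2p$ directions and has distortion about $m^2$.
- Gribonval et al. (2021) and Belhadji and Gribonval (2024) preserve Gaussian-kernel distances between separated mixtures with about $m^2p$ Fourier features.
- Alberti et al. (2023) recover planar images from a number of angles nearly linear in the sparsity. Their images are sparse in a wavelet basis with a fixed finest scale.

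Section 2 formulates the problem and states the inequality behind both upper bounds. Section 3 treats the plane, Section 4 treats general dimensions, and Section 5 concludes. The proofs are in the appendix (Section 6).

The letters $c,C$ denote positive absolute constants that may change from line to line. The vector $\theta$ is uniform on $S^{p-1}$, and $p\ge2$.

## 2 Problem formulation

Let $\mathcal M$ be the space of finitely supported signed measures on $\mathbb R^p$ with total mass zero. Let $\mathcal M_m$ consist of those with at most $m$ atoms. For $\nu=\sum_j a_j\delta_{x_j}\in\mathcal M$ and a unit vector $u$, put

$$
\mathcal E(\nu)=-\sum_{j,l}a_ja_l\|x_j-x_l\|,\qquad
\mathcal E_u(\nu)=-\sum_{j,l}a_ja_l|u^T(x_j-x_l)|.
$$

When $\nu$ is the difference of the two empirical measures, $\mathcal E(\nu)$ is the statistic (1). It is classical that $\mathcal E(\nu)>0$ for $\nu\ne0$, and that

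$$
\mathcal E_u(\nu)=2\int_{\mathbb R}\big(\nu\{x:u^Tx\le t\}\big)^2dt,\qquad
\mathcal E(\nu)=K_p\,\mathbb E\,\mathcal E_\theta(\nu). \tag{3}
$$

Here $K_p=1/\mathbb E|\theta_1|\le\sqrt{\pi p/2}$, and $K_2=\pi/2$.

A *design* $U$ consists of unit vectors $u_1,\dots,u_n$ and weights $w_i\ge0$. Its statistic and its worst-case error are

$$
\mathcal E_U=\sum_{i=1}^nw_i\mathcal E_{u_i},\qquad
\operatorname{err}_m(U)=\sup_{0\ne\nu\in\mathcal M_m}\left|\frac{\mathcal E_U(\nu)}{\mathcal E(\nu)}-1\right|.
$$

Minimizing $\operatorname{err}_2$ with equal weights is exactly the problem of Yu and Huo. The *Monte Carlo design* has independent uniform directions and weights $K_p/n$. We write $n^*(m,p,\epsilon)$ for the least $n$ at which some design has $\operatorname{err}_m\le\epsilon$.

**Remark:** *Our lower bounds use only integer-valued measures whose positive part has mass at most $\lfloor m/2\rfloor$. After common points are added to both samples, these bounds apply to the ordinary statistic (1) with $n_1=n_2=\lfloor m/2\rfloor$.*

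To control the cancellation in (1), we measure $\nu$ at each scale $s>0$. Let $d_s(x,y)=\min\{1,\|x-y\|/s\}$ and

$$
M_s(\nu)=\sup\Big\{\int f\,d\nu:\ |f(x)-f(y)|\le d_s(x,y)\text{ for all }x,y\Big\}.
$$

By Kantorovich–Rubinstein duality, $M_s(\nu)$ is the least $d_s$-cost of transporting $\nu_+$ to $\nu_-$. Call $(\delta_x-\delta_y)/d_1(x,y)$, with $x\neq y$, a *dipole*; Gribonval et al. (2021) use a similar notion. An optimal transport plan writes any $\lambda\in\mathcal M$ as a finite combination of dipoles $e$:

$$
\lambda=\sum_e c_e\,e,\qquad c_e\ge0,\qquad \sum_ec_e=M_1(\lambda). \tag{4}
$$

**Theorem 1.** *Let $m\ge2$ and $\ell=\sqrt{\min\{p,\log m\}}$. Every $\nu\in\mathcal M_m$ satisfies*

$$
\int_0^\infty M_s(\nu)^2\,ds\le C\,m\ell\,\mathcal E(\nu).
$$

To apply this inequality, we split the error of a design into scales as well. The function $\kappa(t)=1/(1+t^2)$ is positive definite. Define

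$$
q_\lambda(u)=\iint\kappa\big(\sqrt p\,u^T(x-y)\big)\,d\lambda(x)\,d\lambda(y),\qquad
Q(\lambda)=\mathbb E\,q_\lambda(\theta),
$$

$$
D(\lambda)=\frac1n\sum_{i=1}^nq_\lambda(u_i)-Q(\lambda).
$$

Let $\nu_s$ be the image of $\nu$ under $x\mapsto x/s$, so that $M_1(\nu_s)=M_s(\nu)$. Since $\int_0^\infty(1-\kappa(t/s))\,ds=\pi|t|/2$, every design with weights $K_p/n$ satisfies

$$
\mathcal E(\nu)=b_p\int_0^\infty Q(\nu_s)\,ds,\qquad
\mathcal E_U(\nu)-\mathcal E(\nu)=b_p\int_0^\infty D(\nu_s)\,ds, \tag{5}
$$

where $b_p=2K_p/(\pi\sqrt p)\le1$. It is thus enough to bound $D$ in terms of $M_1$ and $Q$. That task involves one scale only and does not depend on $m$.

## 3 Sharp results in dimension 2

The directions that are optimal for one distance remain optimal, up to a constant factor, for the whole statistic.

**Theorem 2.** *Let $p=2$ and $m\ge4$.*

*(a) The design with angles $(i-1)\pi/n$ and weights $\pi/(2n)$ has $\operatorname{err}_m\le Cm/n$.*

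*(b) Every design with $\operatorname{err}_m\le\epsilon\le1/2$ has $n\ge m/(13\epsilon)$.*

Yu and Huo use the weight $2\tan(\pi/4n)$. It differs from ours by a factor $1+O(n^{-2})$, so (a) also holds for their design. Random directions converge more slowly.

**Theorem 3.** *For $p=2$ and $m\ge2$, the Monte Carlo design has $\mathbb E\operatorname{err}_m^2\ge cm/n$.*

## 4 Results in general dimensions

### 4.1 Upper bound for random directions

We first control a single scale.

**Lemma 1.** *Let $u_1,\dots,u_n$ be independent and uniform, with $n\ge p$. For $r>0$, let $T_r=\{\lambda\in\mathcal M:M_1(\lambda)\le1,\ Q(\lambda)\le r^2\}$. Then*

$$
\mathbb E\sup_{\lambda\in T_r}|D(\lambda)|\le\beta r+\beta^2,\qquad \beta=C\sqrt{\frac{p\log^5n}{n}}.
$$

The proof follows the scheme of Rudelson and Vershynin (2008), which combines chaining with Maurey's sampling argument. Our dipoles range over an unbounded set, so we count sign patterns of polynomials in place of points of a net. We also treat a few exceptional directions separately for each dipole, which saves a factor $p$.

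Combining the lemma with Theorem 1 gives the following result.

**Theorem 4.** *For $m\ge2$ and $n\ge p$, the Monte Carlo design satisfies*

$$
\mathbb E\operatorname{err}_m\le C(\sqrt\alpha+\alpha),\qquad \alpha=\frac{mp\,\ell\log^5n}{n}.
$$

### 4.2 Lower bound for arbitrary directions

From dimension three onward, no design does much better.

**Theorem 5.** *Let $p\ge3$ and $m\ge2$. Every design with $\operatorname{err}_m\le\epsilon\le1/2$ has*

$$
n\ge c\,mp\,\min\{\epsilon^{-2},m\}.
$$

The difficult data sets lie on three parallel lines. Their projected statistic detects directions in a thin band around an equator. We show that the contribution of this band fluctuates, as the equator moves, at least as much as a sum of independent terms.

Theorems 2, 4 and 5 give the answer announced in Section 1.

**Corollary 1.** *Let $m\ge4$ and $0<\epsilon\le1/2$. Then $cm/\epsilon\le n^*(m,2,\epsilon)\le Cm/\epsilon$. If $p\ge3$ and $\epsilon\ge m^{-1/2}$, then*

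$$
c\,\frac{mp}{\epsilon^2}\le n^*(m,p,\epsilon)\le C\,\frac{mp}{\epsilon^2}\log^{11/2}\frac{mp}{\epsilon}.
$$

**Remark:** *For $\epsilon<m^{-1/2}$, Theorem 5 already requires $cm^2p$ directions. Projection is then far more expensive than evaluating (1) exactly.*

## 5 Conclusion

We have found how many pre-specified directions preserve the energy statistic uniformly over all data sets. The answer is sharp up to constants in the plane, and up to logarithms for $p\ge3$ and $\epsilon\ge m^{-1/2}$.

In every dimension $p\ge2$, even relative error $1/2$ needs order $mp$ directions. The saving sought by Yu and Huo requires $n\ll m/\log m$, so it cannot come with a uniform relative guarantee. This does not exclude accuracy on typical data.

For $p\ge3$, we have not determined whether any logarithmic factor is necessary, or the optimal order when $\epsilon<m^{-1/2}$.

## 6 Appendix

The proofs appear in the order of the statements. We use Bochner's theorem: a continuous real positive definite function is a nonnegative mixture of cosines. We also use the Chernoff bound

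$$
\mathbb P\big(\|z\|\le x\sqrt d\big)\le(\sqrt e\,x)^d,\qquad z\sim N(0,I_d),\ x>0. \tag{6}
$$

### 6.1 Proof of Theorem 1

Let $\gamma_t$ be the density of $N(0,t^2I_p)$, and let $A(t)=\|\nu*\gamma_t\|_{L^1}$.

*Step 1: a rank bound.* The idea of this step comes from the Schur product inequality of Vybíral (2020); see also Khare (2021). Put $h_j=\gamma_t(\cdot-x_j)^{1/2}\in L^2(\mathbb R^p)$, so that
$$\langle h_j,h_l\rangle=e^{-\|x_j-x_l\|^2/(8t^2)}.$$
The operator $P=\sum_ja_jh_j\otimes h_j$ has rank at most $m$. Let $S$ be multiplication by the sign of $\nu*\gamma_t$. Then $A(t)=\operatorname{tr}(SP)$ and $\|S\|_{\rm op}\le1$. Comparing the trace norm with the Hilbert–Schmidt norm gives

$$
A(t)^2\le m\|P\|_{\rm HS}^2=m\sum_{j,l}a_ja_l\,e^{-\|x_j-x_l\|^2/(4t^2)}.
$$

Since $\sum_j a_j=0$ and $\int_0^\infty(1-e^{-r^2/(4t^2)})\,dt=\sqrt\pi\,r/2$, we obtain

$$
\int_0^\infty A(t)^2dt\le m\,\mathcal E(\nu). \tag{7}
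$$

*Step 2: removing the smoothing.* Let $f$ be admissible in the definition of $M_s$. It is $1/s$-Lipschitz, and after subtracting a constant we have $|f|\le1$. Put $t_j=2^{-j/2}s/\sqrt p$. Because $\gamma_{t_{j-1}}=\gamma_{t_j}*\gamma_{t_j}$, telescoping gives

$$
\int f\,d\nu=\int f\,(\nu*\gamma_{t_0})+\sum_{j\ge1}\int(f-f*\gamma_{t_j})\,(\nu*\gamma_{t_j}).
$$

We have $\|f-f*\gamma_{t_j}\|_\infty\le t_j\sqrt p/s=2^{-j/2}$, and hence

$$
M_s(\nu)\le\sum_{j\ge0}2^{-j/2}A\big(2^{-j/2}s/\sqrt p\big).
$$

In $L^2(ds)$, the $j$th term has norm $2^{-j/4}p^{1/4}\|A\|_{L^2}$. By Minkowski's inequality and (7),

$$
\int_0^\infty M_s(\nu)^2ds\le Cm\sqrt p\;\mathcal E(\nu). \tag{8}
$$

*Step 3: reducing the dimension.* We use a Johnson–Lindenstrauss map. Let $G$ be a $d\times p$ matrix with independent $N(0,1/d)$ entries, where $d=\lceil C\log m\rceil$. Let $G\nu$ be the image measure.

We have $\mathbb E\|Gx\|=c_d\|x\|$ with $c_d\le1$, so $\mathbb E\,\mathcal E(G\nu)\le\mathcal E(\nu)$. By Markov's inequality, $\mathcal E(G\nu)\le3\mathcal E(\nu)$ with probability at least $2/3$. By (6) and a union bound, with probability at least $2/3$ we have $\|G(x_j-x_l)\|\ge\|x_j-x_l\|/2$ for all $j,l$.

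Fix $G$ with both properties. The transport description of $M_s$ gives $M_s(\nu)\le2M_s(G\nu)$. Applying (8) to $G\nu$ in $\mathbb R^d$ replaces $\sqrt p$ by $C\sqrt{\log m}$. ∎

### 6.2 Proof of Theorem 2

(a) Write $u(t)=(\cos t,\sin t)$. The function $t\mapsto q_\lambda(u(t))$ has period $\pi$, and $D(\lambda)$ is the error of a Riemann sum for its mean. So $|D(\lambda)|$ is at most $1/n$ times its total variation on $[0,\pi]$.

Expand $q_\lambda$ bilinearly using (4). A dipole of length at least one acts on a smooth function as a difference of two values. A shorter dipole acts as an average of derivatives along a unit vector. Each pair of dipoles therefore contributes a signed mixture, of total absolute weight at most $4$, of functions

$$
\kappa^{(r)}\big(\sqrt2\,u(t)^Tz\big)\prod_{j=1}^r\sqrt2\,u(t)^Tv_j,\qquad r\in\{0,1,2\},\quad \|v_j\|=1,\quad z\in\mathbb R^2.
$$

Each $\kappa^{(r)}$ is bounded and has finite variation on $\mathbb R$. The function $u(t)^Tz$ has at most two monotone pieces on $[0,\pi]$. Thus the displayed functions have variation at most $C$, uniformly in $z$.

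It follows that $|D(\lambda)|\le CM_1(\lambda)^2/n$. Now apply (5) and Theorem 1.

(b) Put $N(v)=\sum_iw_i|u_i^Tv|$ and $W=\sum_iw_i$. In any dimension, two-point measures show that $\operatorname{err}_m\le\epsilon\le1/2$ implies

$$
\big|N(v)-\|v\|\big|\le\epsilon\|v\|,\qquad W\ge K_p/2,\qquad n\ge p. \tag{9}
$$

The second inequality follows by averaging the first over the sphere. The third holds because the $u_i$ must span $\mathbb R^p$.

For $p=2$ we may therefore assume $w_1\ge\pi/(4n)$. Take a unit vector $z\perp u_1$, put $k=\lfloor m/2\rfloor$, and let

$$
\nu=\sum_{j=1}^k(\delta_{jRz}-\delta_{jRz+u_1}).
$$

By (3), $\mathcal E_{\pm u_1}(\nu)=2k^2$. For any other $u$, the $k$ projected intervals are disjoint when $R$ is large, and then $\mathcal E_u(\nu)=2k|u^Tu_1|$. Bounded convergence gives $\mathcal E(\nu)\to2k$ as $R\to\infty$. Therefore

$$
N(u_1)+(k-1)w_1\le1+\epsilon.
$$

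By (9), $(k-1)\pi/(4n)\le2\epsilon$. Since $k-1\ge m/5$, the claim follows. ∎

### 6.3 A proposition needed for Theorems 3 and 5

Write $\Theta=\sqrt p\,\theta_1$ and $\rho(z)=\|z\|/\sqrt p$. Then $\theta^Tz$ has the law of $\rho(z)\Theta$.

**Proposition 1.** *Let $k=\lfloor m/4\rfloor\ge1$. There is a nonnegative, positive definite, $k^2$-Lipschitz function $\Psi$ on $\mathbb R$, with $3k/2\le\Psi(0)\le2k$, that has the following properties. The function $H(\rho)=\mathbb E\Psi(\rho\Theta)$ satisfies*

$$
H(\rho)\le C(1+1/\rho),\qquad |H'(\rho)|\le C/\rho^2\qquad(\rho>0). \tag{10}
$$

*For every design $U$ and every $z\in\mathbb R^p$,*

$$
\Big|\sum_iw_i\Psi(u_i^Tz)-K_pH(\rho(z))\Big|\le\operatorname{err}_m(U)\,K_pH(\rho(z)). \tag{11}
$$

*Proof.* For $b\ge0$, the measure $\delta_b+\delta_{-b}-2\delta_0$ has distribution function $\eta_b=1_{[-b,0)}-1_{[0,b)}$. The autocorrelation $\int\eta_b(x)\eta_b(x+t)\,dx$ equals $2b-3|t|$ for $|t|\le b$, equals $|t|-2b$ for $b\le|t|\le2b$, and vanishes elsewhere.

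Let $\chi(t)$ be its expectation when $b$ is the absolute value of a standard normal variable. Then $\chi$ is positive definite and $3$-Lipschitz, with $\chi(0)=2\sqrt{2/\pi}$ and $\int\chi=0$. For $t\neq 0$ we also have $|\chi'(t)|\le3\,\mathbb P(2b\ge|t|)$. Define

$$
\Psi(t)=\sum_{|d|<k}\Big(1-\frac{|d|}k\Big)\chi(dt).
$$

This function is positive definite, and $\Psi(0)=k\chi(0)$. Its Lipschitz constant is at most $3\sum_{|d|<k}|d|(1-|d|/k)=k^2-1$.

Consider the measures

$$
\nu_{z,v}=\sum_{j=1}^k(\delta_{jz+v}+\delta_{jz-v}-2\delta_{jz})\in\mathcal M_m,
$$

with $v\sim N(0,I_p)$. By (3),

$$
\mathbb E_v\mathcal E_u(\nu_{z,v})=2k\Psi(u^Tz),\qquad
\mathbb E_v\mathcal E(\nu_{z,v})=2kK_pH(\rho(z)).
$$

The first identity shows that $\Psi\ge0$. Averaging $|\mathcal E_U-\mathcal E|\le\operatorname{err}_m(U)\,\mathcal E$ over $v$ gives (11).

For (10), let $\zeta(t)$ be either $\chi(t)$ or $t\chi'(t)$. In both cases $\int\zeta=0$ and $|\zeta(t)|\le Ce^{-t^2/10}$. The density of $\Theta$ is $\varphi(x)=\varphi(0)(1-x^2/p)^{(p-3)/2}$ on $|x|<\sqrt p$. It satisfies $\varphi(0)\le1$, and $|\varphi(x)-\varphi(0)|\le x^2$ for $|x|\le1$. For $\rho\ge1$, splitting the integral at $|x|=1$ gives

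$$
|\mathbb E\zeta(\rho\Theta)|=\Big|\int_{\mathbb R}\zeta(\rho x)\big(\varphi(x)-\varphi(0)\big)dx\Big|\le C\rho^{-3}+Ce^{-\rho^2/10}.
$$

Thus $|\mathbb E\zeta(\rho\Theta)|\le C\min\{1,\rho^{-3}\}$ for all $\rho>0$. Since $\sum_{d\ge1}\min\{1,(d\rho)^{-3}\}\le3/(2\rho)$, both $|H(\rho)-\chi(0)|$ and $|\rho H'(\rho)|$ are at most $C/\rho$. ∎

### 6.4 Proof of Theorem 3

A fixed two-point measure gives $\mathbb E\operatorname{err}_m^2\ge(\pi^2/8-1)/n$. So we may assume that $m$ exceeds an absolute constant.

Fix $z$ with $\rho(z)=1$. By (10) and (11),

$$
\Big|\frac1n\sum_i\Psi(u_i^Tz)-H(1)\Big|\le C\operatorname{err}_m.
$$

The left side has second moment $\operatorname{Var}\Psi(\Theta)/n$. Since $\Psi(t)\ge k$ for $|t|\le1/(2k)$, we have $\mathbb E\Psi(\Theta)^2\ge ck$. Also $H(1)\le C$. Hence $\operatorname{Var}\Psi(\Theta)\ge cm$ for large $m$. ∎

### 6.5 Proof of Lemma 1

Put $L=\log n$ and $g_i=\sqrt p\,u_i$. Choose a map $\phi$ from $\mathbb R$ to a Hilbert space with $\langle\phi(t),\phi(t')\rangle=\kappa(t-t')$. Define

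$$
\Phi_i(\lambda)=\int\phi(g_i^Tx)\,d\lambda(x),\qquad F(\lambda)=\big(\|\Phi_i(\lambda)\|\big)_{i\le n}.
$$

Then $F_i(\lambda)^2=q_\lambda(u_i)$. Since $1-\kappa(t)\le\min\{1,t^2\}$, a dipole $e$ with unit direction $v$ satisfies

$$
\|\Phi_i(e)\|^2\le2\max\{1,(g_i^Tv)^2\}\le2p. \tag{12}
$$

By (4), $F_i(\lambda)\le\sqrt{2p}$ whenever $M_1(\lambda)\le1$.

*Step 1: exceptional directions.* Let

$$
B^2=\max_{|I|=p}\Big\|\sum_{i\in I}u_iu_i^T\Big\|_{\rm op}\ge1.
$$

For a unit vector $v$, the even moments of $g_i^Tv$ are at most the standard normal ones. Hence $\mathbb Ee^{(g_i^Tv)^2/4}\le\sqrt2$. Take a union bound over the sets $I$ and over a $1/2$-net of the sphere with at most $5^p$ points. This gives $\mathbb P(B^2>x)\le(5\sqrt2\,n)^pe^{-px/16}$, and so

$$
\mathbb EB^2\le CL. \tag{13}
$$

Now fix the directions. For each unit $v$, fewer than $p$ indices have $|g_i^Tv|>B$. The sum of $(g_i^Tv)^2$ over these indices is therefore at most $pB^2$.

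For a dipole $e$ with direction $v$, let $\Phi_i''(e)=\Phi_i(e)$ at these indices and $\Phi_i''(e)=0$ at the others. Put $\Phi_i'(e)=\Phi_i(e)-\Phi_i''(e)$. By (12),

$$
\max_i\|\Phi_i'(e)\|^2\le2B^2,\qquad \sum_i\|\Phi_i''(e)\|^2\le2pB^2. \tag{14}
$$

Define

$$
\mathcal K=\{a+b:\ \|a\|_\infty\le\sqrt L,\ \|b\|_2\le\sqrt p\}\subset\mathbb R^n.
$$

This set is convex and symmetric, and it is closed under decreasing the absolute values of coordinates. By (4) and (14), $F(T_r)\subset CB\,\mathcal K$.

*Step 2: covering.* We claim that for each integer $1\le k\le n$, the set $F(T_r)$ is covered by $e^{CkpL}$ translates of $CBk^{-1/2}\mathcal K$.

Let $\lambda\in T_r$. By (4), $\lambda$ is the mean of a random measure that is either a dipole or zero. Let $\lambda_k$ be the average of $k$ independent copies $e_1,\dots,e_k$. Put

$$
a_i=\Big\|\frac1k\sum_l\Phi_i'(e_l)-\mathbb E\Phi_i'(e_1)\Big\|,
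$$

and define $b_i$ in the same way from $\Phi_i''$. Then $|F_i(\lambda)-F_i(\lambda_k)|\le a_i+b_i$.

By (14), $\mathbb Ea_i^2\le2B^2/k$ and $\mathbb E\|b\|_2^2\le2pB^2/k$. Changing one $e_l$ changes $a_i$ by at most $2\sqrt2B/k$. The bounded differences inequality then gives $\mathbb E\|a\|_\infty\le CB\sqrt{L/k}$. So some realization satisfies

$$
F(\lambda)-F(\lambda_k)\in CBk^{-1/2}\mathcal K.
$$

This remains true, with a larger $C$, after each $F_i(\lambda_k)$ is rounded down to a multiple of $k^{-1/2}$.

We count the rounded vectors. Each is determined by the signs of

$$
q_{\lambda_k}(u_i)-j^2/k,\qquad 1\le i\le n,\quad 1\le j\le2n.
$$

These are rational functions of the $2k(p+1)$ real parameters giving the atoms and masses of $\lambda_k$. After their positive denominators are cleared, they are polynomials of degree at most $4k^2$.

By the theorem of Warren (1968), in the form that allows zero signs (Pollack and Roy, 1993), $S$ real polynomials of degree at most $d$ in $N$ variables have at most $(CdS)^N$ sign patterns. So there are at most $e^{CkpL}$ rounded vectors, which proves the claim. After doubling the radius, we may take the centers of the covering in $F(T_r)$.

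*Step 3: chaining.* Let $R=\sup_{T_r}\|F(\lambda)\|_2$ and $J=\lfloor\log_4n\rfloor$. For $y\in F(T_r)$ and $0\le j\le J$, let $y_j$ be a center covering $y$ for $k=4^j$. Put $y_{-1}=0$. With coordinatewise products,

$$
y_j^2-y_{j-1}^2=(y_j+y_{j-1})(y_j-y_{j-1}).
$$

This vector is the sum of one with $\ell_2$ norm at most $CRB2^{-j}\sqrt L$ and one with $\ell_1$ norm at most $CRB2^{-j}\sqrt p$. As $y$ varies, it takes at most $\exp(C4^jpL)$ values.

Let $\xi$ be a vector of independent random signs. The subgaussian maximal inequality gives

$$
\mathbb E_\xi\sup_y\big|\xi^T(y_j^2-y_{j-1}^2)\big|\le CRB2^{-j}\big(\sqrt L\sqrt{4^jpL}+\sqrt p\big)\le CRB\sqrt p\,L.
$$

The remainder satisfies $\|y^2-y_J^2\|_1\le2R\|y-y_J\|_2\le CRB\sqrt L$. Summing over $j$,

$$
\mathbb E_\xi\sup_{\lambda\in T_r}\Big|\sum_i\xi_iq_\lambda(u_i)\Big|\le CRB\sqrt p\,L^2.
$$

Let $\Delta=\mathbb E\sup_{T_r}|D|$, which is at most $2p$. The definition of $T_r$ gives $\mathbb ER^2\le n(r^2+\Delta)$. By symmetrization, Cauchy–Schwarz and (13),

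$$
\Delta\le\frac{C\sqrt p\,L^2}{n}\,\mathbb E(RB)\le\beta\sqrt{r^2+\Delta}.
$$

Solving this inequality gives $\Delta\le\beta r+\beta^2$. ∎

### 6.6 Proof of Theorem 4

Take $r=(m\ell)^{-1/2}$ and $Z=\sup_{T_r}|D|$. Any nonzero $\lambda\in\mathcal M$, divided by $\max\{M_1(\lambda),\sqrt{Q(\lambda)}/r\}$, lies in $T_r$. Hence

$$
|D(\lambda)|\le Z\big(M_1(\lambda)^2+m\ell\,Q(\lambda)\big).
$$

Apply this to $\nu_s$ and integrate over $s$. By (5) and Theorem 1, $\operatorname{err}_m\le Cm\ell Z$. Lemma 1 now gives the result. ∎

### 6.7 Proof of Theorem 5

By (9), $n\ge p$ and $W\ge K_p/2$. The first fact proves the theorem for bounded $m$. So we may assume that $k=\lfloor m/4\rfloor$ exceeds an absolute constant.

*Step 1: removing the slowly varying part.* Take $\Psi$ from Proposition 1. Put $\tau=A/k$ and

$$
\psi(t)=\Psi(t)-\mathbb E\Psi(t+\tau\Theta).
$$

The spectral measure of $\psi$ is that of $\Psi$ multiplied by $1-\mathbb E\cos(\omega\tau\Theta)\ge0$. Thus $\psi$ is positive definite. By (10),

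$$
\psi(0)=\Psi(0)-H(\tau)\ge3k/2-C(1+k/A).
$$

Fix a large absolute constant $A$. Then $\psi(0)\ge k$ for all large $k$. Since $\psi$ is $2k^2$-Lipschitz, $\psi(t)\ge k/2$ for $|t|\le1/(4k)$.

From now on let $z\sim N(0,I_p)$. We have shown that

$$
\sigma^2:=\mathbb E\psi(z_1)^2\ge ck. \tag{15}
$$

Put $\bar w_i=w_i/W$ and $h=\lfloor p/3\rfloor\ge1$. We bound the $2h$th moment of

$$
f(z)=\sum_i\bar w_i\,\psi(u_i^Tz)
$$

from both sides.

*Step 2: the upper bound.* Write $\rho=\rho(z)$ and $V(z)=\sum_i\bar w_i\Psi(u_i^Tz)$. Then

$$
f(z)=V(z)-\mathbb E_\theta V(z+\tau\sqrt p\,\theta).
$$

The shift changes $\rho$ by at most $\tau$. If $\rho\ge2\tau$, then (10), (11) and $K_p/W\le2$ give

$$
|f(z)|\le C\epsilon(1+1/\rho)+C\tau/\rho^2.
$$

We also have $|f|\le\psi(0)\le2k$ everywhere. Since $\tau=A/k$, these two bounds show that, for all $z\ne0$,

$$
|f(z)|\le C\epsilon(1+1/\rho)+CY,\qquad Y=\min\Big\{k,\frac1{k\rho^2}\Big\}.
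$$

Because $p\ge3h$, (6) implies $\mathbb P(\rho\le x)\le(\sqrt e\,x)^{3h}$. Integrating tails gives $\mathbb E\rho^{-2h}\le3e^h$ and

$$
\mathbb EY^{2h}\le\int_0^k2h\,y^{2h-1}\Big(\frac e{ky}\Big)^{3h/2}dy=4e^{3h/2}k^{-h}.
$$

Consequently,

$$
\big(\mathbb Ef(z)^{2h}\big)^{1/(2h)}\le C(\epsilon+k^{-1/2}). \tag{16}
$$

*Step 3: the lower bound.* We use a correlation inequality of the type introduced by Ginibre (1970). For $a,b\in\mathbb R^p$,

$$
\mathbb E\big[\cos(a^Tz)\cos(b^Tz)\big]=e^{-(\|a\|^2+\|b\|^2)/2}\cosh(a^Tb)\ge\mathbb E\cos(a^Tz)\;\mathbb E\cos(b^Tz).
$$

By Bochner's theorem, continuous real positive definite functions of $z$ therefore have nonnegative means and nonnegative covariances. This class is closed under products. By induction, for all integers $r_i\ge0$,

$$
\mathbb E\prod_i\psi(u_i^Tz)^{r_i}\ge\prod_i\mathbb E\psi(z_1)^{r_i}\ge\prod_i\mathbb E(\sigma\xi_i)^{r_i},
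$$

where the $\xi_i$ are independent random signs. The last step uses nonnegativity for odd $r_i$ and Jensen's inequality for even $r_i$. Expanding the power of $f$ gives

$$
\mathbb Ef(z)^{2h}\ge\sigma^{2h}\,\mathbb E\Big(\sum_i\bar w_i\xi_i\Big)^{2h}.
$$

The right side is convex and symmetric in $(\bar w_i)$, so on the simplex it is smallest at $\bar w_i=1/n$. Keep only the terms in which $h$ distinct indices appear twice each. Since $h\le n$,

$$
\mathbb Ef(z)^{2h}\ge\frac{\sigma^{2h}}{n^{2h}}\binom nh\frac{(2h)!}{2^h}\ge\Big(\frac{2\sigma^2h}{e^2n}\Big)^h. \tag{17}
$$

Combining (15), (16) and (17) gives $\sqrt{kh/n}\le C(\epsilon+k^{-1/2})$. Since $k\ge m/7$ and $h\ge p/5$, the theorem follows. ∎
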